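\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumptions}

\begin{document}

\title{A Short Proof of the Karush-Kuhn-Tucker Property for Space Alternating Penalized Kullback Proximal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullback proximal algorithms generalize EM and accommodate block updates and nondifferentiable penalties. A theorem of Chr\'etien, Hero and Perdry states that their cluster points satisfy a Karush-Kuhn-Tucker type condition, boundary points included. We derive this condition by comparing each iterate with one well chosen competitor, without differentiating the subproblems or controlling any sequence of multipliers. The theorem is false as printed: it needs a constraint qualification and, for several blocks, three conditions that its original proof already uses. We prove the full conclusion with these additions and show by examples that none of them can be deleted. The qualification is automatic for finite mixtures.
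\end{abstract}

\section{Introduction}

The EM algorithm of Dempster, Laird and Rubin (1977) never decreases the likelihood, and a basic question, studied by Wu (1983), is whether its cluster points are stationary. Chr\'etien and Hero (2000) identified EM as a proximal point method built on a Kullback-Leibler divergence. Chr\'etien, Hero and Perdry (2009), hereafter CHP, combined this viewpoint with nondifferentiable penalties and with the block updates of Fessler and Hero (1994) and Celeux {\em et al.} (2001). Their main result, Theorem 3.2, is a nonsmooth Karush-Kuhn-Tucker (KKT) condition at cluster points, including boundary points, where some weights in the divergence vanish.

Interior cluster points are well understood; see Tseng (2004) and Al Mohamad and Broniatowski (2016). The shortest argument compares each new iterate with a fixed competitor and passes to the limit, as in Chr\'etien and Hero (2008, Theorem 3.2.1) and Razaviyayn, Hong and Luo (2013, Theorems 1 and 2). It requires a surrogate objective that is continuous at the cluster point, and this fails on the boundary. There, CHP instead differentiate each subproblem, import a limit from Chr\'etien and Hero (2008), select a basis of gradients, extract convergent multipliers and subgradients, and invoke outer semicontinuity. We know of no other proof of their theorem. The closest later result that we know is Theorem 3.1 of Chen, Li and So (2024). For separable Bregman kernels and convex nonsmooth terms, it relates vanishing residuals to stationarity with the boundary coordinates frozen.

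Here we make the comparison argument work on the boundary by letting the competitor move with the iterate, so that their vanishing weights stay proportional. The singular terms of the divergence then tend to zero, and the multipliers come from linear algebra at the cluster point alone. We use no lemma of the papers above, only the rank theorem and the Hahn-Banach theorem. Using the rank theorem to construct feasible arcs is a familiar device in nonlinear programming; see Janin (1984).

The statement of CHP must first be corrected. It has no constraint qualification, and a one-dimensional example refutes it. We therefore add one, and we make explicit three conditions which their proof uses for several blocks. In return, we need neither Clarke regularity of the penalty nor continuity of the gradient of the log-likelihood.

Section 2 describes the algorithm and the assumptions. Section 3 contains the proof, followed by the counterexamples. Section 4 checks the qualification for mixtures of regressions. The Appendix states the textbook facts used.

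\section{The Kullback proximal generalization of the EM algorithm}

Let $l_y$ be a log-likelihood whose domain $D_l$ is contained in the parameter space $\Theta\subset\mathbb R^p$. We consider divergences of the form
\begin{equation}
\label{div}
I_y(\theta,\bar\theta)=\sum_{a}\alpha_a\,t_a(\theta)\,\phi\Big(\frac{t_a(\bar\theta)}{t_a(\theta)}\Big),
\end{equation}
where $a$ runs over a finite set, the pairs $(i,j)$ of CHP. Both arguments lie in
$$D=\{\theta\in D_l\mid t_a(\theta)>0\text{ for all }a\}.$$
When the weights $t_a$ are the conditional probabilities of the missing labels, $\alpha_a=1$ and $\phi(\tau)=\tau\log\tau-\tau+1$, an EM step from $\bar\theta$ maximizes $l_y-I_y(\cdot,\bar\theta)$.

\subsection{The Space Alternating Penalized method}

Write $\mathbb R^p=\mathcal S_1\oplus\cdots\oplus\mathcal S_R$ and let ${\rm P}_r$ be the orthogonal projection onto $\mathcal S_r$. Given a locally Lipschitz penalty $p_n$, $C^1$ mappings $\psi_r:\mathbb R^p\to\mathcal S_r$ and numbers $\lambda_r\geq0$, set
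$$q_r=\lambda_r\,p_n\circ\psi_r,\qquad F=l_y-\sum_{r=1}^Rq_r .$$

\begin{definition}
Let $r(k)=(k\bmod R)+1$. A Space Alternating Penalized Kullback Proximal sequence is a sequence $(\theta^k)$ in $D$ such that
\begin{equation}
\label{iter}
\theta^{k+1}\in\mathop{\rm argmax}_{\theta\in D\cap(\theta^k+\mathcal S_{r(k)})}\big\{F(\theta)-\beta_kI_y(\theta,\theta^k)\big\}.
\end{equation}
\end{definition}
As in CHP, the maximizers are assumed to exist.

\subsection{Notations and assumptions}

We write $q_r^\circ$ and $\partial q_r$ for Clarke's directional derivative and subdifferential (see the Appendix). The term $\lambda_r\partial p_n(\psi_r(\theta))$ of CHP is read as $\partial q_r(\theta)$, so that it includes the derivative of $\psi_r$. Throughout, $\theta^*$ is a cluster point of $(\theta^k)$ in the interior of $D_l$. Its set of active indices is
$$\mathcal I^*=\{a\mid t_a(\theta^*)=0\}.$$

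The first set of assumptions is taken from CHP.

\begin{ass}
\label{old}
{\rm (i) $l_y$ is differentiable, and $F(\theta)\to-\infty$ as $\|\theta\|\to\infty$.\\
(ii) $\beta_k\geq0$ and $\beta_k\to\beta^*<\infty$.\\
(iii) On $\Theta$, each $\psi_r$ is constant in the directions of $\mathcal S_r^\perp$.\\
(iv) Each $\alpha_a$ is positive and each $t_a$ is $C^1$ on $D_l$. The function $\phi\geq0$ is convex and differentiable on $(0,\infty)$, and $1$ is its only zero.\\
(v) The mapping $t=(t_a)$ is injective on every slice $D_l\cap(\theta+\mathcal S_r)$.}
\end{ass}

The second set is missing from their statement.

\begin{ass}
\label{new}
{\rm (i) (Qualification) Near $\theta^*$, the active weights factor as $t_a=u_ac_a$, with $u_a$ positive and continuous and $c_a$ of class $C^1$, in such a way that for each $r$ the family $\{{\rm P}_r\nabla c_a(\theta)\}_{a\in\mathcal I^*}$ has constant rank.\\
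(ii) If $R>1$, then the subspaces $\mathcal S_r$ are mutually orthogonal, $\beta^*>0$, and all cluster points of $(\theta^k)$ lie in $D_l$.}
\end{ass}

Condition (i) holds if no index is active, if the active projected gradients are linearly independent in each block, or if each active weight is an affine function times a positive continuous factor. CHP tacitly rely on independence when they pass from their equation (13) to (15), discarding all gradients outside a basis.

Their proof also uses all of (ii). It takes $\sum_r{\rm P}_r$ to be the identity, invokes $\beta^*>0$ explicitly, and applies injectivity of $t$ to limits of iterates. The last condition in (ii) is automatic when $\{\theta\in D_l\mid F(\theta)\geq F(\theta^0)\}$ is closed.

\section{Asymptotic properties of the iterations}

\subsection{Basic properties}

The following lemma is of a standard type. Its use of blockwise injectivity goes back to Celeux {\em et al.} (2001).

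\begin{lemma}
\label{basic}
Under Assumptions \ref{old} and \ref{new}(ii), $F(\theta^k)$ is nondecreasing with limit $F(\theta^*)$. Moreover, for each $r$, $\theta^k\to\theta^*$ along a subsequence on which $r(k)=r$.
\end{lemma}
{\bf Proof}. Since $\theta^k$ is a competitor in (\ref{iter}),
$$F(\theta^{k+1})-F(\theta^k)\geq\beta_kI_y(\theta^{k+1},\theta^k)\geq0 .$$
Continuity of $F$ at $\theta^*$ gives the first assertion, and the second is trivial for $R=1$.

Let $R>1$. Then $I_y(\theta^{k+1},\theta^k)\to0$ because $\beta^*>0$, and $(\theta^k)$ is bounded by Assumption \ref{old}(i). Take any subsequence on which $r(k)$ is constant and $(\theta^k,\theta^{k+1})$ converges, say to $(\eta,\eta')$. The points $\eta,\eta'$ lie in the same slice of $D_l$. Suppose that $t_a(\eta)\neq t_a(\eta')$ for some $a$. Then $\tau_k=t_a(\theta^k)/t_a(\theta^{k+1})$ eventually satisfies $|\tau_k-1|\geq\delta$ for some $\delta\in(0,1)$. Convexity gives $\phi(\tau_k)\geq\kappa|\tau_k-1|$ with $\kappa=\min\phi(1\pm\delta)/\delta>0$, so
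$$I_y(\theta^{k+1},\theta^k)\geq\kappa\,\alpha_a\,|t_a(\theta^k)-t_a(\theta^{k+1})|\not\to0,$$
a contradiction. Thus $t(\eta)=t(\eta')$, and $\eta=\eta'$ by injectivity. It follows that $\theta^{k+1}-\theta^k\to0$. To finish, take a subsequence converging to $\theta^*$ and shift each index by less than $R$ to make $r(k)=r$. \hfill$\Box$

\subsection{Properties of cluster points}

\begin{theorem}
\label{main}
Let $\theta^*$ be a cluster point of (\ref{iter}) in the interior of $D_l$. Under Assumptions \ref{old} and \ref{new}, there are real numbers $\mu_{ra}$ such that
\begin{equation}
\label{kkt}
0\in\nabla l_y(\theta^*)-\sum_{r=1}^R\partial q_r(\theta^*)+\sum_{r=1}^R\sum_{a\in\mathcal I^*}\mu_{ra}\,{\rm P}_r\nabla t_a(\theta^*).
\end{equation}
\end{theorem}

\begin{rem}
\label{one}
{\rm This is the conclusion of Theorem 3.2 of CHP, with their sets $\mathcal I_r^{**}$ equal to $\mathcal I^*$. As in their proof, the multipliers depend on the block and no sign is asserted. For $R=1$, neither the growth condition on $F$ nor the injectivity of $t$ is used.}
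\end{rem}

\noindent{\bf Proof of Theorem \ref{main}}. Fix $r$, and let $k\to\infty$ along the subsequence of Lemma \ref{basic}. Fix a vector $d$ in
$$T=\{d\in\mathcal S_r\mid\langle\nabla t_a(\theta^*),d\rangle=0\text{ for all }a\in\mathcal I^*\}.$$
We work in a ball about $\theta^*$, contained in $D_l$, on which Assumption \ref{new}(i) holds and the inactive weights are positive.

\medskip
A. {\em The competitor.} The mapping $G(\theta)=\big(\theta-{\rm P}_r\theta,\,(c_a(\theta))_{a\in\mathcal I^*}\big)$ has constant rank. Also $\ker G'(\theta^*)=T$, because $\nabla t_a(\theta^*)=u_a(\theta^*)\nabla c_a(\theta^*)$ for active $a$. By the rank theorem (see the Appendix), there are points $z_s(\theta)$, defined and continuous for $(s,\theta)$ near $(0,\theta^*)$, with
$$G(z_s(\theta))=G(\theta),\qquad z_s(\theta^*)=\theta^*+sd+o(s).$$
Fix a small $s>0$ and put $z^k=z_s(\theta^k)$ and $z=z_s(\theta^*)$, so that $z^k\to z$. The identity $G(z^k)=G(\theta^k)$ says that $z^k\in\theta^k+\mathcal S_r$ and
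\begin{equation}
\label{prop}
t_a(z^k)=\frac{u_a(z^k)}{u_a(\theta^k)}\,t_a(\theta^k)>0\qquad(a\in\mathcal I^*).
\end{equation}
Hence $z^k$ is a competitor in (\ref{iter}).

\medskip
B. {\em The comparison.} By Lemma \ref{basic}, (\ref{iter}) and $I_y\geq0$,
$$F(\theta^*)\geq F(\theta^{k+1})\geq F(z^k)-\beta_kI_y(z^k,\theta^k).$$
For active $a$, (\ref{prop}) shows that $t_a(z^k)\to0$ while $t_a(\theta^k)/t_a(z^k)$ has a limit in $(0,\infty)$. The active terms of $I_y(z^k,\theta^k)$ therefore tend to zero, and we are left with
$$F(z)-F(\theta^*)\leq\beta^*\sum_{a\notin\mathcal I^*}\alpha_a\,t_a(z)\,\phi\Big(\frac{t_a(\theta^*)}{t_a(z)}\Big).$$
Now let $s\downarrow0$. The right side is $o(s)$, since $\phi(1)=\phi'(1)=0$. On the left, $z-\theta^*\in\mathcal S_r$, so by orthogonality and Assumption \ref{old}(iii) only the penalty $q_r$ changes. As $q_r$ is locally Lipschitz, $q_r(z)=q_r(\theta^*+sd)+o(s)$. Dividing by $s$ yields
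\begin{equation}
\label{dir}
\langle\nabla l_y(\theta^*),d\rangle\leq q_r^\circ(\theta^*;d)\qquad\text{for all }d\in T .
\end{equation}

\medskip
C. {\em The multipliers.} By (\ref{dir}) and the Hahn-Banach theorem, there is $g_r\in\partial q_r(\theta^*)$ such that $g_r-\nabla l_y(\theta^*)$ is orthogonal to $T$. Since $q_r^\circ(\theta^*;\cdot)$ vanishes on $\mathcal S_r^\perp$, we have $g_r\in\mathcal S_r$. Consequently
$$g_r-{\rm P}_r\nabla l_y(\theta^*)\in\mathcal S_r\cap T^\perp={\rm span}\{{\rm P}_r\nabla t_a(\theta^*)\mid a\in\mathcal I^*\}.$$
Summing over $r$ gives (\ref{kkt}). \hfill$\Box$

\medskip
Two special cases are immediate. The second corresponds to Corollary 3.1 of CHP.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, if no index is active then $0\in\nabla l_y(\theta^*)-\sum_r\partial q_r(\theta^*)$. If ${\rm P}_r\nabla t_a(\theta^*)\in\{0,\nabla t_a(\theta^*)\}$ for all $r$ and all active $a$, then (\ref{kkt}) holds for suitable multipliers with the projections removed.
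\end{corollary}

\begin{rem}
{\rm Suppose that $\phi(0+)<\infty$, as for EM. Then the rank condition in block $r$ may be replaced by the Mangasarian-Fromovitz condition: some $e\in\mathcal S_r$ has $\langle\nabla t_a(\theta^*),e\rangle>0$ for all active $a$.

Indeed, for $d\in T$ and $\epsilon>0$ put $w=d+\epsilon e$ and $z^k=\theta^k+sw$. The active weights increase along $w$ near $\theta^*$, so for small $s$ and large $k$ the point $z^k$ is a competitor, and the active ratios lie in $(0,1]$. In the limit, the active terms in part B add at most
$$\beta^*\phi(0+)\sum_{a\in\mathcal I^*}\alpha_at_a(\theta^*+sw)=C\epsilon s+o(s),$$
with $C$ independent of $\epsilon$. Thus $\langle\nabla l_y(\theta^*),w\rangle\leq q_r^\circ(\theta^*;w)+C\epsilon$, and $\epsilon\downarrow0$ gives (\ref{dir}).}
\end{rem}

\subsection{The additional assumptions cannot be deleted}

This subsection is not needed for the proof. Each counterexample satisfies the printed hypotheses of Theorem 3.2 of CHP and violates just one of the four conditions in Assumptions \ref{new}. We take $\Theta=D_l$ and $\alpha_a=1$.

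\medskip
\noindent{\bf The qualification}. Let $p=R=1$, $D_l=\mathbb R$, $\beta_k=1$, $\nu\in\{1,3\}$ and
$$l_y(\theta)=-(\theta+1)^2,\qquad q_1(\theta)=|\theta|,\qquad t(\theta)=(\theta^\nu,1-\theta^\nu).$$
With $\phi(\tau)=\tau\log\tau-\tau+1$, $I_y$ is the Kullback-Leibler divergence of two Bernoulli laws. It blows up at both ends of $D=(0,1)$, so each step from $\bar\theta$ has a maximizer $\theta$, and this satisfies
$$\nu(\bar\theta^\nu-\theta^\nu)=\theta(3+2\theta)(1-\theta^\nu).$$
Hence the iterates decrease, and their limit is $\theta^*=0$. For $\nu=3$ the active gradient vanishes, and (\ref{kkt}) reads $0\in[-3,-1]$, which is false.

For $\nu=1$ the conclusion holds, but $\bar\theta/\theta\to4$. The quantity that equation (14) of CHP asserts to vanish in the limit then tends to $-4\log4$. So adding a qualification would not by itself repair their argument.

\medskip
\noindent{\bf Orthogonality}. Let $D_l=\mathbb R^2$, $\mathcal S_1=\mathbb R(1,0)$, $\mathcal S_2=\mathbb R(4,3)$, $q_r(\theta)=\|{\rm P}_r\theta\|$ and $l_y(\theta)=3\theta_2-\|\theta\|^2$. Take $t_i=e^{\theta_i}$, with $\beta_k$ and $\phi$ as above. On both lines $F(\theta)\leq-\|\theta\|^2$, so a sequence started at $0$ stays there. No index is active, $\|\nabla l_y(0)\|=3$, and both subdifferentials lie in the unit ball. Thus (\ref{kkt}) fails.

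\medskip
\noindent{\bf Positivity of $\beta^*$}. We adapt the cycling example of Powell (1973). Let $D_l=[-2,2]^3$, with coordinate blocks, $p_n=0$ and
$$l_y(\theta)=\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1-2\sum_{i=1}^3(|\theta_i|-1)_+^2 .$$
Take $\phi(\tau)=(\sqrt\tau-1)^2$, so that $I_y(\theta,\bar\theta)=\sum_a\big(t_a(\theta)^{1/2}-t_a(\bar\theta)^{1/2}\big)^2$. Put $e_k=4^{-k-3}$, $x_k=(-1)^{k+1}(1+e_k)$ and $\theta^0=(x_0,x_1,x_2)$. We choose positive weights for which step $k$ replaces $x_k$ by $x_{k+3}$. Then $\theta^*=(1,-1,1)$ is a cluster point with $\nabla l_y(\theta^*)=(0,2,0)$, and (\ref{kkt}) fails.

By symmetry it suffices to consider even $k$. Since $x_{k+1}+x_{k+2}=12e_{k+3}$, step $k$ maximizes
\begin{equation}
\label{powell}
12e_{k+3}\,x-2(|x|-1)_+^2-\beta_kI_y
\end{equation}
over the free coordinate $x$. Take $t_i=(3+\theta_i)^2$, so that $I_y=(x-x_k)^2$, and take $\beta_k=4e_{k+3}/|x_{k+3}-x_k|$, which is positive and tends to zero. Then (\ref{powell}) is strictly concave and its derivative vanishes at $x_{k+3}=1+e_{k+3}$, as required.

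\medskip
\noindent{\bf Cluster points outside $D_l$}. In the previous example, take instead $\beta_k=4$ and the six weights $(1+v(\pm\theta_i))^2$, where $v>-1$ is the $C^1$ function
$$v(x)=\begin{cases}0,&x\leq-1,\\ (x-1)(x+1)^2/4,&|x|\leq1,\\ x-1,&x\geq1.\end{cases}$$
For even $k$ we now have $I_y=v(x)^2+(v(-x)-e_k)^2$. For $x\geq-1$, (\ref{powell}) is at most $12e_{k+3}x-6(x-1)_+^2-4e_k^2$, with equality when $x\geq1$. This bound has a positive maximum at $1+e_{k+3}$, whereas (\ref{powell}) is negative for $x<-1$. The iterates are therefore the same as before.

The curve $x\mapsto(v(x),v(-x))$ identifies only the points $\pm1$, because on $(-1,1)$ its coordinates are negative with ratio $(1+x)/(1-x)$. Remove the planes $\theta_1=-1$, $\theta_2=1$ and $\theta_3=-1$ from $D_l$. Then $t$ is injective, the iterates are unchanged, and $\theta^*$ is still an interior point at which (\ref{kkt}) fails.

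\section{Application: finite mixtures of regression models}

Let $f_{ij}(\theta)$ be the density of $\mathcal N(x_i^tb_j,\sigma^2)$ at $y_i$, where
$$\theta=(\pi_1,\ldots,\pi_{K-1},b_1,\ldots,b_K,\sigma^2),\qquad \pi_K=1-\sum_{j<K}\pi_j .$$
The log-likelihood $l_y=\sum_i\log\sum_j\pi_jf_{ij}$ is smooth on the open set where $\sigma^2$ and the inner sums are positive, and we take this set as $\Theta=D_l$. The weights are
$$t_{ij}=\pi_j\,u_{ij},\qquad u_{ij}=\frac{f_{ij}}{\sum_h\pi_hf_{ih}}>0 .$$
Thus $D$ consists of the usual parameters with positive proportions, and every cluster point with $\sigma^2>0$ is interior to $D_l$. Since $c_{ij}=\pi_j$ is affine, the qualification holds for every choice of blocks.

For $R=1$, Theorem \ref{main} and Remark \ref{one} apply to any well defined penalized EM sequence with a locally Lipschitz penalty $q$, such as the SCAD penalty used by Khalili and Chen (2007). Every cluster point with positive variance satisfies
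$$0\in\nabla l_y(\theta^*)-\partial q(\theta^*)+\sum_{j:\,\pi_j^*=0}\mu_j\nabla\pi_j$$
for some real numbers $\mu_j$. For $R>1$ the other assumptions must be checked separately. In particular, $t$ does not depend on $b_j$ when $\pi_j=0$, so blockwise injectivity can fail there.

\section{Conclusion}

Boundary cluster points of Kullback proximal methods yield to the same comparison of objective values as interior ones, once the competitor keeps its vanishing weights proportional to those of the iterate. This gives the KKT condition of CHP under a corrected set of hypotheses. None of the added hypotheses can simply be removed, although we do not claim that our qualification is the weakest possible.

\section{Appendix: The Clarke subdifferential and the rank theorem}

For a locally Lipschitz function $q$ on $\mathbb R^p$, define
$$q^\circ(\theta;d)=\limsup_{\eta\to\theta,\ s\downarrow0}\frac{q(\eta+sd)-q(\eta)}{s},\qquad
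\partial q(\theta)=\{g\mid\langle g,\cdot\rangle\leq q^\circ(\theta;\cdot)\}.$$
The function $q^\circ(\theta;\cdot)$ is finite and sublinear, hence continuous (Clarke (1990), Proposition 2.1.1). By the Hahn-Banach theorem, a linear form that it dominates on a subspace extends to a form that it dominates on $\mathbb R^p$, that is, to an element of $\partial q(\theta)$.

Let $G$ be a $C^1$ mapping of constant rank $\rho$ near $\theta^*$. The rank theorem (Rudin (1976), Theorem 9.32) provides a $C^1$ diffeomorphism $H$ from a neighborhood of $\theta^*$ onto an open cube in $\mathbb R^p$ such that $G\circ H^{-1}$ depends only on the first $\rho$ coordinates. Since $G\circ H^{-1}$ has rank $\rho$, these coordinates of $H'(\theta^*)d$ vanish whenever $d\in\ker G'(\theta^*)$. Hence
$$z_s(\theta)=H^{-1}\big(H(\theta)+sH'(\theta^*)d\big)$$
satisfies $G(z_s(\theta))=G(\theta)$ and $z_s(\theta^*)=\theta^*+sd+o(s)$. When $G$ is affine, as for mixtures, one can simply take $z_s(\theta)=\theta+sd$.

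\end{document}
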